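# A Short Regret Analysis of Thompson Sampling for Bandits with Habituation and Recovery Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** Li, Mintz, Carpenter and Buman (2025) bound the Bayesian regret of ROGUE-TS, a Thompson sampling policy for $K$ arms whose hidden states respond to past actions. Their bound has order $K^{1/4}T^{3/4}(\log T)^{1/4}$, and its proof depends on an empirical process theorem for maximum likelihood estimators. **Methodology/Results:** We give a short proof that cites no concentration theorem. A running average that moves with the dynamics follows each hidden state, and Markov's inequality controls its error. This gives regret of order $\sqrt{KT\log T}$, from which the original bound follows with its explicit constants. The printed bound omits a factor of the noise level $\sigma$. We prove the corrected bound for all $\sigma$, prove the printed bound on a range that includes $\sigma\le 5/2$, and show that the printed bound is false for large $\sigma$. **Managerial implications:** The improved guarantee needs no change to the algorithm and no smoothness of the likelihood.

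## 1. Introduction

An intervention that is repeated often can lose its effect and then regain it after a pause. The reducing or gaining unknown efficacy (ROGUE) model of Mintz et al. (2020) describes this by giving each bandit arm a hidden state with known dynamics. Li et al. (2025) introduced ROGUE-TS for this model as a basis for adaptive micro-randomized trials. Their main theorem bounds its regret.

The obstacle to such a bound is that old rewards were generated in old states, so their average need not estimate the current mean. The existing proof fits the initial state by maximum likelihood and invokes a uniform concentration theorem for a trajectory Kullback–Leibler (KL) divergence. It then converts that divergence into errors in past means, and those into an error in the current mean. We replace these steps by one observation: averaging still works if the average is passed through the dynamics in every round.

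### 1.1. Contributions

1. We give a self-contained proof of Theorem 1 of Li et al. (2025). Its core is the pathwise inequality (4). It uses no likelihood maximization, divergences or covering numbers.
2. The same argument improves the rate to $\sqrt{KT\log T}$ under fewer assumptions.
3. We correct the power of $\sigma$ in the printed statement and show that a correction is necessary.

### 1.2. Literature review

#### 1.2.1. Thompson sampling

The closest work is Li et al. (2025), whose concentration step is Corollary 1 of Mintz et al. (2020). Like them, we pass from confidence intervals to Bayesian regret by the argument of Russo and Van Roy (2014), which we reproduce in full.

General routes to square-root regret include the eluder dimension (Russo and Van Roy 2014) and the lifted information ratio (Neu et al. 2022, Gouverneur et al. 2023). Both treat continuous parameters through coverings. Applied directly to the joint parameter of $K$ arms, the second gives order $K\sqrt{T\log T}$, which does not recover the dependence on $K$ needed here.

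#### 1.2.2. Stochastic approximation

Our running average is an implicit form of the recursion of Robbins and Monro (1951), of the kind studied by Toulis et al. (2021). We control it with a hyperbolic cosine supermartingale, as in Pinelis (1994). Mayo (2026, Appendix B.2) also notes that this type of argument tolerates contractions between steps. What we add is the use of these tools in the ROGUE model, together with a comparison of constants (Lemma 3) that recovers the original theorem.

## 2. Problem setting and preliminaries

### 2.1. ROGUE bandit setting

Let $\mathcal A$ be a set of $K$ arms, and let $\mathcal Z=\Theta\times\mathcal X$, where $\Theta\subset\mathbb R^{d_\theta}$ and $\mathcal X\subset\mathbb R^{d_x}$ are compact and convex. In round $t$, arm $a$ has a hidden parameter–state pair $z_{a,t}=(\theta_a,x_{a,t})\in\mathcal Z$. The initial vector $z_1=(z_{a,1})_{a\in\mathcal A}$ is drawn from an arbitrary known prior.

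The decision maker plays an arm $\pi_t$ and observes a reward $r_t$ with density $p(\cdot\mid z_{\pi_t,t})$ and mean $g(z_{\pi_t,t})$. Every arm then moves by known dynamics:
$$z_{a,t+1}=f_{a,t}(z_{a,t}),\qquad f_{a,t}(\theta,x)=\big(\theta,\,h_a(x,\mathbf 1[\pi_t=a])\big).$$

Write $H_t$ for the actions and rewards before round $t$, and $n_{a,t}$ for the number of plays of $a$ before round $t$. Put $C_g=\max g-\min g$. The Bayesian regret is
$$R_\Pi(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a}g(z_{a,t})-g(z_{\pi_t,t})\Big).$$
As in the proof of Li et al. (2025), the oracle chooses the best arm at the states actually reached.

### 2.2. Assumptions

The following conditions are a subset of those in Li et al. (2025).

**Assumption 1.** Rewards are conditionally independent and sub-Gaussian with parameter $\sigma>0$. That is, given $\mathcal F_t=\sigma(z_1,H_t,\pi_t)$, the reward has density $p(\cdot\mid z_{\pi_t,t})$, and the noise $\varepsilon_t=r_t-g(z_{\pi_t,t})$ satisfies, at every state in $\mathcal Z$,
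$$\mathbb E[e^{\lambda\varepsilon_t}\mid\mathcal F_t]\le e^{\lambda^2\sigma^2/2}\qquad(\lambda\in\mathbb R).$$

**Assumption 2.** For some $L_g\ge1$ and all $z,z'\in\mathcal Z$,
$$L_g^{-1}\|z-z'\|_2\le|g(z)-g(z')|\le L_g\|z-z'\|_2 .$$

**Assumption 3.** Each $h_a$ is 1-Lipschitz in the state. Hence each $f_{a,t}$ is 1-Lipschitz.

**Assumption 4.** The reward densities have a common support, on which every log-likelihood ratio $r\mapsto\log\big(p(r\mid z)/p(r\mid z')\big)$ is $L_p$-Lipschitz.

Li et al. list finite support as an alternative to the last Lipschitz condition. On a finite set a Lipschitz constant always exists, and $L_p$ denotes one. We use Assumption 4 only to express our bound in their constants.

## 3. Thompson sampling in the ROGUE setting

This section states the results and the idea behind each. Complete proofs are in Appendix A.

### 3.1. Algorithm description

In round $t$, ROGUE-TS draws $\tilde z_t$ from the exact posterior of $z_t=(z_{a,t})_a$ given $H_t$. It then plays $\pi_t\in\arg\max_a g(\tilde z_{a,t})$. Under a product prior this is the arm-by-arm filter in Algorithm 1 of Li et al. (2025). The only property of the sample that we need is that
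$$(H_t,\tilde z_t)\ \text{ and }\ (H_t,z_t)\ \text{ have the same law.}\tag{1}$$

### 3.2. Regret analysis

For $v>0$, define
$$B_T(v)=\frac83L_g^2K^{1/4}T^{3/4}\sqrt{2v\,c_f+4L_p\,v\sigma\sqrt{\log T}}+2C_g\min\{T,K\}.$$
Here $c_f=c_f(d_x,d_\theta)$ is the constant of Mintz et al. (2020), recalled in Appendix B. Our proof needs only $c_f\ge0$.

The bound printed in Li et al. (2025) is $B_T(\sigma)$. Its correctly normalized form is $B_T(\sigma^2)$, as Section 4 explains.

**Theorem 1.** *Under Assumptions 1–4, ROGUE-TS satisfies $R_\Pi(T)\le B_T(v)$ for every $T\in\mathbb N$ and every $v\ge 2\sigma^2/(5L_g^2)$. In particular, $R_\Pi(T)\le B_T(\sigma^2)$ always, and $R_\Pi(T)\le B_T(\sigma)$ whenever $\sigma\le\frac52L_g^2$.*

We begin by choosing a coordinate on $\mathcal Z$.

**Lemma 1.** *The set $\mathcal Z$ is isometric to a compact interval on which $g$ is increasing.*

This follows from Assumption 2 and the intermediate value theorem, whatever the values of $d_x$ and $d_\theta$. From now on we treat points of $\mathcal Z$ as real numbers. The following estimate is used only in the analysis.

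**Definition 1 (Running average).** Fix any $\hat z_{a,1}\in\mathcal Z$ and set $\hat z_{a,t+1}=f_{a,t}(y)$, with $y$ chosen as follows. If $\pi_t\ne a$, then $y=\hat z_{a,t}$. If $\pi_t=a$, write $n=n_{a,t}$ and let
$$y=\arg\min_{u\in\mathcal Z}\big|\,nu+L_g\,g(u)-(n\hat z_{a,t}+L_g\,r_t)\,\big|.\tag{2}$$

The map $u\mapsto nu+L_gg(u)$ is continuous and strictly increasing. So the minimizer is unique, and $\hat z_{a,t}$ is a measurable function of $H_t$. When $g(u)=u$ and $L_g=1$, step (2) is the usual update $(n\hat z_{a,t}+r_t)/(n+1)$, clipped to $\mathcal Z$.

**Lemma 2.** *Let $w=2L_g\sigma\sqrt{\log(2T)}$. For every arm $a$ and every $t\le T$,*
$$P\big(\sqrt{n_{a,t}}\;|\hat z_{a,t}-z_{a,t}|>w\big)\le\frac1{2T}.$$

The scaled error $n_{a,t}(\hat z_{a,t}-z_{a,t})$ receives one noise term at each play, and all other operations can only shrink its magnitude. Its tails are therefore those of a sum of $n_{a,t}$ noise terms. By (1), the posterior sample is just as close to $\hat z_{a,t}$ as the true state is. Summing these distances bounds the regret.

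**Proposition 1.** *Under Assumptions 1–3, for every $T\in\mathbb N$,*
$$R_\Pi(T)\le 8L_g^2\sigma\sqrt{KT\log(2T)}+2C_gK.\tag{3}$$

One comparison of constants turns (3) into Theorem 1.

**Lemma 3.** *Under Assumptions 1 and 4, $C_g\le L_p\sigma^2$.*

The proof swaps two independent rewards, as in the usual proof of Chebyshev's association inequality. Theorem 1 then follows by taking the geometric mean of (3) and the trivial bound $R_\Pi(T)\le C_gT$.

## 4. Normalization of the noise parameter

In Li et al. (2025), the quantity we call $v$ enters through their Proposition 2. That result bounds the KL divergence between two reward laws with mean gap $\Delta$ from below by $\Delta^2/(2\sigma)$. For Gaussians with standard deviation $\sigma$ the divergence is $\Delta^2/(2\sigma^2)$, so this step is valid in general only for $\sigma\le1$. With $\sigma^2$ in the denominator, their calculation produces $B_T(\sigma^2)$.

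Theorem 1 thus contains the corrected bound, and it contains the printed bound throughout the range where that step is valid. The printed bound cannot be proved without some restriction.

**Proposition 2.** *There is an instance satisfying all assumptions of Li et al. (2025) for which $R_\Pi(T)>B_T(\sigma)$. The printed formula also fails on some such instance if its symbol $\sigma$ is read throughout as the variance proxy.*

The examples are rescaled Bernoulli bandits with slight habituation. They appear in Appendix B and play no part in the proof of Theorem 1.

## 5. Managerial implications

For a trial that meets Assumptions 1–3, Proposition 1 guarantees average regret at most $\delta$ after order $K/\delta^2$ decisions, up to logarithms and model constants. The earlier guarantee required order $K/\delta^4$. Evaluating the new one requires only $\sigma$, $L_g$ and $C_g$.

## 6. Extensions and limitations

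Two limitations are shared with the original theorem.

1. Lemma 1 shows that the bi-Lipschitz hypothesis is strong. It excludes the additive model $g=Cx+D\theta$ when both $x$ and $\theta$ range over nondegenerate intervals. That model needs a separate analysis.
2. The oracle does not plan ahead, and no sublinear bound holds against one that does. Suppose the states are known, one arm has mean $0.7$ after a rest and $0.5$ after a play, and another has constant mean $0.4$. ROGUE-TS earns $0.5$ per round in the long run, while alternating earns $0.55$.

## 7. Conclusion

Under the hypotheses of Li et al. (2025), a running average carried along by the dynamics learns each hidden state at the stationary rate. The standard finite-arm analysis of Thompson sampling then gives a square-root regret bound, and their theorem follows from it.

## References

Gouverneur A, Rodríguez-Gálvez B, Oechtering TJ, Skoglund M (2023) Thompson sampling regret bounds for contextual bandits with sub-Gaussian rewards. arXiv:2304.13593.

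Li F, Mintz Y, Carpenter SM, Buman MP (2025) Power constrained nonstationary bandits with habituation and recovery dynamics. arXiv:2511.02944.

Mayo JJ (2026) Curvature-matched exploration: High-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836.

Mintz Y, Aswani A, Kaminsky P, Flowers E, Fukuoka Y (2020) Nonstationary bandits with habituation and recovery dynamics. *Operations Research* 68(5). arXiv:1707.08423.

Neu G, Olkhovskaya J, Papini M, Schwartz L (2022) Lifting the information ratio: An information-theoretic analysis of Thompson sampling for contextual bandits. arXiv:2205.13924.

Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4).

Robbins H, Monro S (1951) A stochastic approximation method. *Annals of Mathematical Statistics* 22(3).

Russo D, Van Roy B (2014) Learning to optimize via posterior sampling. *Mathematics of Operations Research* 39(4). arXiv:1301.2609.

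Toulis P, Horel T, Airoldi EM (2021) The proximal Robbins–Monro method. *Journal of the Royal Statistical Society, Series B* 83(1). arXiv:1510.00967.

## Appendix A. Proofs of results in Section 3

**Proof of Lemma 1.** The segment joining a minimizer and a maximizer of $g$ lies in $\mathcal Z$. By continuity, $g$ takes all its values on this segment. Since $g$ is injective by Assumption 2, the segment is all of $\mathcal Z$. A continuous injective function on a segment is monotone, and we orient the segment so that it increases. ∎

**Proof of Lemma 2.** Fix $a$ and put $S_t=n_{a,t}(\hat z_{a,t}-z_{a,t})$. If $\pi_t\ne a$, Assumption 3 gives $|S_{t+1}|\le|S_t|$. If $\pi_t=a$, write $n=n_{a,t}$, $z=z_{a,t}$ and $\phi(u)=nu+L_gg(u)$. Then
$$|S_{t+1}|\le(n+1)|y-z|\le|\phi(y)-\phi(z)|\le|n\hat z_{a,t}+L_gr_t-\phi(z)|=|S_t+L_g\varepsilon_t|.\tag{4}$$
The first inequality is Assumption 3. The second holds because every difference quotient of $L_gg$ is at least 1. The third holds because $\phi(y)$ is the projection of $n\hat z_{a,t}+L_gr_t$ onto the interval $\phi(\mathcal Z)$, which contains $\phi(z)$.

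Let $\tau=L_g\sigma$. Applying Assumption 1 to both exponentials in the hyperbolic cosine gives
$$\mathbb E\big[\cosh(\lambda(S_t+L_g\varepsilon_t))\mid\mathcal F_t\big]\le e^{\lambda^2\tau^2/2}\cosh(\lambda S_t).$$
Since $\cosh$ increases with the magnitude of its argument,
$$M_t=\cosh(\lambda S_t)\,e^{-\lambda^2\tau^2n_{a,t}/2}$$
is an $(\mathcal F_t)$-supermartingale for each fixed $\lambda$. Hence $\mathbb EM_t\le M_1=1$.

Fix $n\in\{1,\dots,T\}$ and take $\lambda=w/(\tau^2\sqrt n)$. On the event $\{n_{a,t}=n,\ |S_t|>w\sqrt n\}$ we have $M_t\ge\frac12e^{w^2/(2\tau^2)}=2T^2$. By Markov's inequality, this event has probability at most $1/(2T^2)$. Summing over $n$ proves the lemma. ∎

**Proof of Proposition 1.** By (1), $\mathbb E\max_ag(z_{a,t})=\mathbb E\max_a g(\tilde z_{a,t})=\mathbb E\,g(\tilde z_{\pi_t,t})$. Therefore
$$R_\Pi(T)=\mathbb E\sum_{t=1}^T\big(g(\tilde z_{\pi_t,t})-g(z_{\pi_t,t})\big).$$

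Call round $t$ *bad* if, for some arm $a$, either $\sqrt{n_{a,t}}\,|\hat z_{a,t}-z_{a,t}|$ or $\sqrt{n_{a,t}}\,|\hat z_{a,t}-\tilde z_{a,t}|$ exceeds $w$. By Lemma 2 and (1), each round is bad with probability at most $K/T$. So bad rounds contribute at most $C_gK$ in expectation. First plays of arms contribute at most another $C_gK$.

Every other round contributes at most $2L_gw/\sqrt{n_{\pi_t,t}}$, by the triangle inequality and Assumption 2. By $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz, these rounds total at most
$$4L_gw\sum_a\sqrt{n_{a,T+1}}\le4L_gw\sqrt{KT}=8L_g^2\sigma\sqrt{KT\log(2T)}.\qquad∎$$

**Proof of Lemma 3.** Let $p$ and $q$ be the reward densities at a maximizer and a minimizer of $g$. Let $X\sim p$ and $Y\sim q$ be independent, and let $\lambda>L_p$. Pairing the outcomes $(r,s)$ and $(s,r)$, and integrating against the reference measure of the densities, gives
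$$\mathbb Ee^{-\lambda(X-Y)}-1=\iint_{r>s}\big(1-e^{-\lambda(r-s)}\big)\big(e^{\lambda(r-s)}p(s)q(r)-p(r)q(s)\big).$$
The first factor is positive, and the second is nonnegative by Assumption 4. Sub-Gaussianity now gives
$$1\le\mathbb Ee^{-\lambda(X-Y)}\le e^{-\lambda C_g+\lambda^2\sigma^2}.$$
Thus $C_g\le\lambda\sigma^2$. Let $\lambda\downarrow L_p$. ∎

**Proof of Theorem 1.** If $T\le K$, the bound $R_\Pi(T)\le C_gT$ suffices. Otherwise $T\ge2$, so $\log(2T)\le2\log T$. Put $D=\max\{0,R_\Pi(T)-2C_gK\}$. Lemma 3 gives $D\le L_p\sigma^2T$, and Proposition 1 gives $D\le8\sqrt2L_g^2\sigma\sqrt{KT\log T}$. Multiplying,
$$D^2\le8\sqrt2\,L_g^2L_p\sigma^3K^{1/2}T^{3/2}\sqrt{\log T}\le\Big(\frac83L_g^2K^{1/4}T^{3/4}\Big)^2\,4L_pv\sigma\sqrt{\log T}.$$
The last step uses $\sigma^2\le\frac52L_g^2v$ and $20\sqrt2<256/9$. Since $c_f\ge0$, we obtain $R_\Pi(T)\le B_T(v)$. ∎

## Appendix B. Counterexample to the printed normalization

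Li et al. (2025) also assume log-concave rewards, a class in which they include Bernoulli laws. They further assume that log-likelihood ratios are $L_f$-Lipschitz in $z$. With $d=d_x+d_\theta$, their constant is
$$c_f=8L_f\operatorname{diam}(\mathcal X)\sqrt\pi+48\sqrt2\;2^{1/d}L_f\operatorname{diam}(\mathcal Z)\sqrt{\pi d}.$$

**Proof of Proposition 2.** *The instance.* Fix an integer $m\ge1$. Let $K$ be large and even, and set $T=mK/2$ and $\eta=1/(8T)$. Take $\Theta=\{0\}$, $\mathcal X=[\frac14,\frac34]$ and Bernoulli rewards with mean $x$. The dynamics are
$$h_a(x,0)=x,\qquad h_a(x,1)=\max\{x-\eta,\tfrac14\}.$$
Independently, each arm starts at $\frac34$ with probability $\frac18$, in which case we call it *good*, and at $\frac12$ otherwise. Throughout the horizon, good arms have mean at least $\frac58$ and the others have mean at most $\frac12$.

*Its regret.* One observation changes the odds that an arm is good by a factor of at most 3. So, given the history, each arm with fewer than $m$ plays is sampled as good with probability at least $\rho=1/(1+7\cdot3^m)$, independently of the other arms. There are always at least $K/2$ such arms. If one is sampled as good, its sample exceeds $\frac34-m\eta$ and beats every arm with at least $m$ plays. Hence, with probability at least $1-T(1-\rho)^{K/2}$, no arm is played more than $m$ times.

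This probability tends to 1 as $K\to\infty$. So does the probability that the number of good arms lies in $[1,K/4]$. When both events occur, at most $mK/4=T/2$ rounds use good arms, and each other round has regret at least $\frac18$. Since regret is nonnegative on every path, $R_\Pi(T)\ge T/20$ for all sufficiently large $K$.

*Rescaling.* Multiply states and rewards by $\kappa>0$, and rescale the dynamics accordingly. The law of the actions is unchanged, so $R_\Pi(T)\ge\kappa T/20$. The assumptions hold with
$$L_g=1,\qquad\sigma=C_g=\kappa/2,\qquad L_p=(\log9)/\kappa,\qquad L_f=4/\kappa.$$
In particular, $c_f$ does not depend on $\kappa$, $m$ or $K$.

For the first claim, take $m=80$ and fix a large $K$. Then $R_\Pi(T)\ge2\kappa K$, whereas $B_T(\sigma)=\kappa K+O(\sqrt\kappa)$ as $\kappa\to\infty$.

For the second claim, substitute the variance proxy $\kappa^2/4$ for $\sigma$ in the printed formula and divide by $\kappa T$. As $\kappa\to0$, the result tends to
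$$\frac83\Big(\frac2m\Big)^{1/4}\sqrt{c_f/2}+\frac2m,$$
which is below $1/20$ for large $m$. Choosing $m$, then $K$, then $\kappa$ completes the proof. ∎
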